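# Polynomial Approximation and Integrality Gaps for Shunting with Vehicle Types

Claude

*Autonomous unpublished manuscript*

**Abstract**

The VEHICLE POSITIONING PROBLEM (VPP) asks for a way to park $n$ vehicles in a depot such that they can leave, without shunting, in a prescribed order of vehicle types. We consider unit size vehicles, identical FIFO tracks, and arrivals that precede all departures; the number of types is part of the input. We show that, for an absolute constant $\delta>0$, it is $\mathcal{NP}$-hard to distinguish instances that fit on two tracks of size $n/2$ from instances that need more than $n^\delta$ tracks of unlimited size. The LP relaxation of the set partitioning model has an unconditional gap of the same kind. Conversely, a column generation algorithm finds a shunting-free plan whose number of tracks is within a factor $O(\min\{\sqrt{n\log n},\,r\log n\})$ of the LP bound, where $r$ is the largest number of vehicles of one type. As a bound on the integrality gap, $r\log n$ is tight up to a polylogarithmic factor.

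## 1 Introduction

The VEHICLE POSITIONING PROBLEM (VPP) concerns a depot whose tracks are queues. Vehicles arrive in the evening in a known order. In the morning, each trip asks for a vehicle of a certain type, and shunting is avoided if such a vehicle stands at the front of a track. The planner decides both where a vehicle is parked and which trip it serves. Two basic questions are how many tracks are needed to avoid shunting, and how well linear programming can bound this number.

The problem goes back to Winter [15] and Winter and Zimmermann [16], who proved it $\mathcal{NP}$-complete for an unbounded number of tracks. Gallo and Di Miele [9] studied a version for buses; see Döring et al. [7] for a recent account of the literature. Fixing one of the two decisions simplifies matters. If the vehicles are already parked, the problem is $\mathcal{NP}$-complete in general [3, 8], but polynomial for a fixed number of tracks, as shown by Blasum et al. [3]. If the trips are already assigned, the number of unlimited tracks needed is the length of a longest decreasing subsequence, see Tarjan [14], although bounded track sizes remain hard, see Jansen [11]. For the full problem, Borndörfer and Cardonha [4] proposed a set partitioning model. They showed that its LP relaxation can give non-trivial lower bounds, and they observed gaps on some instances. We know of no earlier worst-case analysis of this relaxation or of the approximability of the number of tracks. Nor do we know an earlier hardness result for shunting-free parking of unit size vehicles on a fixed number of tracks.

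We show in this article that the approximability and the integrality gap are both of order $n^{\Theta(1)}$ when the number of types is unrestricted. Our main result is Theorem 2. Unless $\mathcal P=\mathcal{NP}$, even the promise that two tracks suffice does not allow a polynomial time algorithm to avoid shunting on $n^{\delta}$ tracks. Theorem 3 gives instances of the same kind for the set partitioning bound. Theorem 4 provides an $O(\sqrt{n\log n})$-approximation algorithm. Theorems 3 and 4 together determine the integrality gap, up to polylogarithmic factors, in terms of the largest number of vehicles of one type. The proofs are elementary and do not use the PCP theorem.

The closest hardness result that we know for two interleaved sequences is that of Buss and Soltys [5] and Rizzi and Vialette [13] on recognizing shuffle squares. Our construction uses the lexicographic orders with reversed coordinates of Beame, Blais, and Huynh-Ngoc [2]. Our intermediate problem, which compares single values with lists of values, is in the spirit of minimum label cover [6] and of the gap theorem of Barto and Kozik [1]. Its analysis uses fingerprints, as in [12], and the counting argument of the Johnson bound. The algorithm is related in spirit to the augmenting path analysis of Goel, Kapralov, and Khanna [10].

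## 2 The Vehicle Positioning Problem

An *instance* consists of two words $\mathcal A$ and $\mathcal D$ of length $n\ge2$. Their letters are *types*, and each type occurs equally often in both words. The positions of $\mathcal A$ are the *arrivals* and those of $\mathcal D$ are the *departures*. We denote by $r$ the largest number of arrivals of one type.

An *assignment* is a pair $(a,d)$ of an arrival and a departure of the same type. A *configuration* $q$ is a set of assignments with distinct arrivals and distinct departures; it describes the content of one track. Two assignments $(a,d),(a',d')\in q$ *cross* if $a<a'$ and $d>d'$. The crossing is a *first crossing* if $q$ has no arrival between $a$ and $a'$. A configuration without crossings, or equivalently without first crossings, is a *chain*. Chains are thus embeddings of common subsequences of $\mathcal A$ and $\mathcal D$.

A *plan* on $m$ tracks of size $\beta$ consists of $m$ configurations, with at most $\beta$ assignments each, that cover every arrival and every departure exactly once. The VPP asks for a plan with the fewest crossings or first crossings. Let $\chi_\beta$ be the least $m$ for which a crossing-free plan exists, and write $\chi=\chi_n$ for tracks of unlimited size.

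Reversing $\mathcal D$ turns queues into stacks, so all results also hold for depots of LIFO tracks. We write $\log$ for the binary logarithm.

**Proposition 1.** *Fix at most $H$ disjoint intervals in $\mathcal A$ and at most $H$ in $\mathcal D$. The assignments of a chain join fewer than $2H$ pairs of these intervals.*

*Proof.* Number the intervals from left to right. Along the chain neither number decreases, so their sum increases with every new pair. □

## 3 Integer Programming Models

Let $\mathcal Q$ be the set of configurations of size at most $\beta$, including the empty one. Let $c_q$ count the crossings or the first crossings of $q$. For identical tracks, the set partitioning model of [4] is

$$
(\mathbf X)\quad \min\sum_{q\in\mathcal Q}c_qx_q\quad\text{s.t.}\quad
\sum_{q\ni a}x_q=1\ \ \forall a,\quad
\sum_{q\ni d}x_q=1\ \ \forall d,\quad
\sum_{q}x_q\le m,\quad x\in\{0,1\}^{\mathcal Q}.
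$$

We write $V_{LP}(\mathbf X)$ for the value of its LP relaxation. The corresponding bound $\chi^*_\beta$ on the number of tracks is the minimum of $\sum_q x_q$ over all $x\ge0$ that are supported on chains in $\mathcal Q$ and satisfy the two families of equations. Put $\chi^*=\chi^*_n$. Then

$$\max\{\chi^*,\,n/\beta\}\le\chi^*_\beta\le\chi_\beta\qquad\text{and}\qquad\chi^*_\beta\le m+V_{LP}(\mathbf X).\tag{1}$$

The last inequality follows by cutting each configuration at its first crossings.

A *fractional two-track plan* is a pair of random chains $q_0,q_1$ such that, for every arrival and every departure, the probabilities of being covered by $q_0$ and by $q_1$ add up to one. Its existence implies $\chi^*\le2$.

The next proposition allows us to ignore track sizes and numbers of crossings in our constructions.

**Proposition 2.** *Fix $c>0$ and $0<\varepsilon<1$. From an instance $J$ with $n_0$ vehicles one can construct in polynomial time an instance $J'$ with $n\ge n_0$ vehicles such that the following holds.*

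1. *If $\chi(J)\le2$, then $J'$ has a crossing-free plan on two tracks of size $n/2$.*
2. *If $J$ has a fractional two-track plan, then $V_{LP}(\mathbf X)=0$ for $J'$ with $m=2$ and $\beta=n/2$.*
3. *If $\chi(J)>(2n_0)^c$, then every plan for $J'$ on at most $n^{c\varepsilon/2}$ tracks of any size has at least $n^{1-\varepsilon}$ first crossings.*

*Proof.* Let $j=\lceil1/\varepsilon\rceil\le2/\varepsilon$, $M=(2n_0)^{j-1}$, and $\beta=Mn_0$. Concatenate $M$ copies of $J$ on disjoint sets of types. Then append to both words the same $\beta$ *padding vehicles*, of distinct new types. This gives $n=2\beta=(2n_0)^j$.

In the first two cases, concatenate the chains of the copies. We obtain chains $q_0,q_1$ of size at most $\beta$ whose sizes, or expected sizes, add up to $\beta$. In the first case, divide the padding vehicles so that both chains reach size $\beta$. In the second case, extend $q_i$ by a uniformly random set of $\beta-|q_i|$ padding vehicles. Each padding vehicle is then covered with total probability one, and $x_q=\Pr[q_0=q]+\Pr[q_1=q]$ is an LP solution of cost zero.

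In the third case there are at most $(2n_0)^c<\chi(J)$ tracks. The assignments of one copy are consecutive on each track, so every copy contains a first crossing. Finally, $M=n^{1-1/j}\ge n^{1-\varepsilon}$. □

## 4 Path Systems

A *path system* $\Psi$ with $\ell$ levels is a finite set $E$ of disjoint digraphs, called *networks*. The nodes of each network lie on levels $0,\dots,\ell$, with a single *source* on level $0$ and a single *sink* on level $\ell$. Every arc leads from some level $g-1$ to level $g$, and is then called an arc of level $g$. It carries a label $(y,\alpha)$, which consists of a *variable* $y$ and a *value* $\alpha$. Arcs of different levels have different variables. The *size* $N$ of $\Psi$ is the total number of nodes and arcs.

A *$k$-selection* gives every variable $y$ a list $L(y)$ of at most $k$ values. An arc with label $(y,\alpha)$ is *open* if $\alpha\in L(y)$. The system is

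- *solvable* if some $1$-selection opens a directed source-sink path in every network;
- *$k$-blocked* if, for every $k$-selection, some network has no open source-sink path, even when arcs may be traversed in both directions.

In this section we translate $\Psi$ into an instance of the form $\mathcal A=UW$, $\mathcal D=WV$. A plan must move the surplus $U$ through $W$ to $V$. We design $W$ such that a plan with few tracks has to move a part of this surplus along the arcs of the networks, and needs many tracks to use many values of a variable.

### 4.1 Blocks and Layers

Fix $\Psi$ and an integer $k\ge1$. The construction has a *narrow* variant, for which we put $h=N^2$, and a *wide* variant, for which we put $h=\lceil\log N\rceil^2$. Let $R$ be the least positive integer such that

$$2^R\ge8kH,\qquad\text{where } H=N(30R+4h).\tag{2}$$

Then $R=O(\log(kN))$. Put $s=5R$ and $b=3s$.

Choose greedily $3N\le2^R$ *codewords* in $\{0,1\}^s$ at pairwise Hamming distance at least $R$. This is possible because a ball of radius $R-1$ has at most $2^R\sum_i\binom si2^{-i}=2^R(3/2)^s$ elements, and $4^R(3/2)^{5R}<2^{5R}$.

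A *key* is an element of $\{0,1\}^b$, viewed as three *registers* of $s$ bits. Every node $v$ receives a key $z(v)=(v_1,v_2,v_3)$, and every arc $w$ a key $z(w)=(w_1,w_2,w_3)$. All these registers are filled with distinct codewords.

The types are the pairs $(e,\omega)\in E\times\{0,1\}^b$. For a key $z$, the *block* $B(e,z)$ is the word that lists the $2^b$ types $(e,\omega)$ in the lexicographic order of $\omega\oplus z$. The following observation comes from the proof of Theorem 1 in [2].

**Proposition 3.** *(Beame, Blais, and Huynh-Ngoc) If $z$ and $z'$ have distance at least $R$, every common subsequence of $B(e,z)$ and $B(e,z')$ has length at most $2^{b-R}$.*

*Proof.* Suppose that $\omega\ne\omega'$ agree on all coordinates on which $z$ and $z'$ agree. Then $z$ and $z'$ differ at the first coordinate where $\omega$ and $\omega'$ differ, so the two blocks order $\omega$ and $\omega'$ oppositely. The letters of a common subsequence are therefore distinguished by a fixed set of at most $b-R$ coordinates. □

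A *row* of level $g$ is specified by an order of the arcs of level $g$ and a current key for each of them. It is the concatenation, in this order, of one block $B(e,z)$ per arc, where $e$ is the network of the arc and $z$ is its current key. A *layer* is a word $G$ associated with two rows $S^-$ and $S^+$ of the form

$$
\begin{aligned}
S^-&=X_0\;P_1Q_1\;X_1\cdots P_j Q_j\;X_j,\\
S^+&=X_0\;Q_1P_1\;X_1\cdots Q_j P_j\;X_j,\\
G&=X_0\;P_1Q_1P_1\;X_1\cdots P_jQ_jP_j\;X_j,
\end{aligned}
$$

where $j=0$ is allowed. The *entry positions* of $G$ are all positions outside the second copies of the $P_i$; they spell $S^-$. The *exit positions* are all positions outside the first copies; they spell $S^+$. We use two kinds of layers.

A *flip layer* keeps the order of the arcs and changes at most one bit of each key. This has the required form. Indeed, changing bit $i$ of $z$ exchanges the two halves of every maximal factor of $B(e,z)$ on which the first $i-1$ bits of $\omega$ are constant.

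A *swap layer* keeps the keys and changes the order. In the narrow variant, every $P_i$ and $Q_i$ is a single block. In the wide variant, they may be runs of blocks.

In both variants, at most $h$ swap layers turn any order into any other. For the narrow variant, use bubble sort. For the wide variant, use radix sort, which needs $\lceil\log N\rceil$ stable partitions into zeros and ones. Each partition takes $\lceil\log N\rceil$ rounds of merging neighboring intervals, since two partitioned intervals are merged by exchanging the ones of the first with the zeros of the second.

We cut every layer into *segments*. In a swap layer, these are its blocks. In a flip layer, the segment of an arc is the factor that arises from its block in $S^-$. Each segment thus belongs to an arc, and its *key* $z$ is the key of that arc in $S^-$. Every segment can be partitioned into at most two subsequences of $B(e,z)$.

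### 4.2 The Instance

Fix orders of the networks, the variables, the values, and the arcs; the last one is used to break ties. The *rest order* sorts the arcs of a level by network. The *ascending order* sorts them by variable and then by increasing value. The *descending order* sorts them by variable in the same way and then by decreasing value.

The layers of level $g$ start from the row in rest order in which every arc $w=(v,v')$ has key $z(v)$. They form six *phases*. Each phase rewrites one register, bit by bit, in $s$ flip layers. Phases 1–3 turn $z(v)$ into $z(w)$, and phases 4–6 turn $z(w)$ into $z(v')$. Phases 2 and 5 end with at most $h$ additional swap layers. In the table, $*$ marks the register that is rewritten.

| Phase | Key of $w=(v,v')$ | Order of the arcs | Home |
|---|---|---|---|
| 1 | $(*,v_2,v_3)$ | rest | $v$ |
| 2 | $(w_1,*,v_3)$ | rest, then swapped to ascending | $v$ |
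| 3 | $(w_1,w_2,*)$ | ascending | $v$ |
| 4 | $(*,w_2,w_3)$ | descending | $v'$ |
| 5 | $(v'_1,*,w_3)$ | descending, then swapped to rest | $v'$ |
| 6 | $(v'_1,v'_2,*)$ | rest | $v'$ |

Within a level, the row $S^+$ of a layer is the row $S^-$ of the next one, with one exception. Between phases 3 and 4, the keys are kept, but the order jumps from ascending to descending. We call this place the *gate* of the level.

The last column of the table assigns a *home* node to each segment of $w$. The two codewords displayed in its key are its *anchors*.

Let $G_1,\dots,G_F$ be the layers of levels $1,\dots,\ell$ in order, and let $S_j^\pm$ be the rows of $G_j$. Let $U=G_0$ be the concatenation of the blocks $B(e,z(\text{source of }e))$ in the order of $E$. Define $V=G_{F+1}$ in the same way from the sinks. The blocks of $U$ and $V$ also count as segments. Their home is the respective source or sink, and all three of their codewords are anchors. The instance $J(\Psi,k)$ is

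$$\mathcal A=U\,G_1\cdots G_F,\qquad\mathcal D=G_1\cdots G_F\,V.$$

Every type occurs once in $U$ and once in $V$, so the type counts agree. Each arc has at most $6s+4h$ segments, so each word has at most $H$ segments. Hence there are at most $2H2^b\le2^{16R}=(kN)^{O(1)}$ vehicles, and the instance can be built in time $(kN)^{O(1)}$.

For $0\le j\le F$, *link* $j$ is the pair formed by $G_j$ in $\mathcal A$ and $G_{j+1}$ in $\mathcal D$. For a set $I$ of arcs, let $S[I]$ be the subword of a row $S$ formed by the blocks of arcs in $I$. Put $S_0^+[I]=U$ and $S^-_{F+1}[I]=V$. We say that $I$ *passes* link $j$ if $S_j^+[I]=S_{j+1}^-[I]$.

**Proposition 4.** *If $I$ consists of one directed source-sink path in every network, it passes every link that is not a gate. If arcs of $I$ with the same variable have the same value, it passes every gate.*

*Proof.* Inside a level the two rows are equal, except at the gate. Before or after a level, both subwords are the concatenation of the blocks $B(e,z(v_e))$ in the order of $E$, where $v_e$ is the node that the path of $e$ visits there. Under the second hypothesis, the ascending and the descending order agree on $I$. □

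### 4.3 Counting Tracks

**Theorem 1.** *If $\Psi$ is solvable, the narrow instance $J(\Psi,k)$ has $\chi\le2$. If $\Psi$ is $k$-blocked, both variants have $\chi>k/(20R)$.*

*Proof.* Let $\Psi$ be solvable. Let $I$ consist of one open directed path per network for a suitable $1$-selection. By Proposition 4, $I$ passes all links.

In a narrow instance, each factor $P_i$ or $Q_i$ of a layer belongs to a single arc. Call it *occupied* if this arc is in $I$. Mark all positions of $U$ and $V$. In each layer of $\mathcal D$, mark the entry positions of the arcs in $I$. In each layer of $\mathcal A$, mark their exit positions, with one exception: if $P_i$ is occupied and $Q_i$ is not, mark the first copy of $P_i$ instead of the second.

The marked letters of $G_j$ spell $S_j^-[I]$ in $\mathcal D$ and $S_j^+[I]$ in $\mathcal A$. Since $I$ passes all links, the marked positions form a chain. The unmarked letters of a factor $P_iQ_iP_i$ spell the same word in $\mathcal A$ and in $\mathcal D$, namely

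- $P_i$ if both factors are occupied,
- $Q_iP_i$ if only $P_i$ is occupied,
- $P_iP_i$ if only $Q_i$ is occupied,
- $P_iQ_iP_i$ if neither is occupied.

The factors $X_i$ are marked identically in both words. Hence the unmarked positions form a second chain, and $\chi\le2$.

For the second claim, consider a plan with $m\le k/(20R)$ chains. We construct a $k$-selection that connects source and sink in every network.

*The selection.* A *gate assignment* of an arc $w$ is an assignment of the plan that joins a segment of $w$ in phase 3 with a segment of $w$ in phase 4. Either of the two may contain the arrival. Let $L(y)$ be the set of values $\alpha$ such that some arc with label $(y,\alpha)$ has a gate assignment.

The variable $y$ belongs to one level, whose phases 3 and 4 have $2s$ layers. By Proposition 1, a chain joins fewer than $4s$ pairs of these layers. Arcs with variable $y$ and different values appear in opposite orders in the two phases. Their gate assignments within one pair of layers therefore cannot lie in a common chain. Thus $|L(y)|\le4sm\le k$.

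*Far assignments.* Call an assignment *far* if the keys of its two segments have distance at least $R$, and *near* otherwise. Each segment splits into at most two subsequences of its block. By Proposition 3, a chain has at most $4\cdot2^{b-R}$ far assignments between any two segments. By Proposition 1 and (2), the plan has fewer than

$$k\cdot2H\cdot4\cdot2^{b-R}\le2^b$$

far assignments. Hence there is an $\omega$ such that all assignments of all the types $(e,\omega)$, $e\in E$, are near.

*Near assignments.* Every segment has anchors in at least two of its three registers. The two segments of a near assignment thus have anchors in a common register. These codewords have distance less than $R$, so they are equal.

By the table, a codeword of a node is an anchor only of segments with that home. For an arc $w$, the codeword $w_1$ is an anchor only in phases 2 and 3 of $w$, the codeword $w_2$ only in phases 3 and 4, and $w_3$ only in phases 4 and 5. Consequently, a near assignment either joins segments with the same home, or it is a gate assignment. In the latter case, the two homes are the ends of an open arc.

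*The paths.* Fix $e$ and start at the arrival of type $(e,\omega)$ in $U$. Follow its assignment to a departure. If this departure lies in $G_1\cdots G_F$, continue with the arrival at the same place of $G_1\cdots G_F$, and repeat. The successor map is injective and never returns to $U$, so the process ends in $V$.

All assignments used have type $(e,\omega)$ and are near. The homes of the visited segments therefore describe a walk along open arcs from the source of $e$ to its sink. This holds for all $e$, so $\Psi$ is not $k$-blocked. □

## 5 Lower Bounds

We apply Theorem 1 to two path systems. The first encodes satisfiability, and the second is random.

### 5.1 Computational Complexity

The idea is to scan a truth assignment once per clause, remembering only its fingerprints at two points of a finite field. Each list depends on just one of the two points. For a suitable pair of points, this forces all scans to end at the same vector.

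**Proposition 5.** *Given a 3-SAT formula with $\nu$ variables and $\mu$ clauses, and an integer $k\ge1$, one can construct in time $(k\mu\nu)^{O(1)}$ a path system that is solvable if the formula is satisfiable, and $k$-blocked otherwise.*

*Proof.* Put

$$K=4\mu k,\qquad\eta=\frac1{36\nu K},\qquad C=\frac{2K}\eta=72\nu K^2.$$

Choose a prime $p$ with $2C\nu/\eta\le p\le4C\nu/\eta$, and let $\mathbb F=\mathbb F_p$. For $u\in\mathbb F^\nu$, write $u(\lambda)=\sum_{j=1}^\nu u_j\lambda^j$. Distinct vectors agree at no more than $\nu$ points $\lambda$.

*Construction.* There is one network for every pair $(\lambda,\lambda')\in\mathbb F^2$. Its building blocks are *scanners*, one for every target $\varphi\in\mathbb F^2$ and every occurrence of a literal in a clause.

Suppose that the literal requires the $i$-th Boolean variable to equal $\tau_0\in\{0,1\}$. Its scanner has *columns* $0,\dots,\nu$. Column $0$ contains the single state $(0,0)$, column $\nu$ contains the single state $\varphi$, and every other column contains all states in $\mathbb F^2$. For $\tau\in\{0,1\}$, a *transition* with bit $\tau$ leads from $\sigma$ in column $j-1$ to $\sigma+\tau(\lambda^j,\lambda'^j)$ in column $j$, whenever both states are present. For $j=i$, only $\tau=\tau_0$ is allowed.

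For each $\varphi$, connect the scanners of each clause in parallel, and connect the clauses in series. The network is the parallel connection of the resulting $p^2$ graphs.

Every transition is a directed path of four arcs with private inner nodes, so there are $4\mu\nu$ levels. The four arcs *test*, in this order, the two coordinates of the old state and the two coordinates of the new state. An arc of level $g$ that tests a coordinate equal to $\alpha$ has value $\alpha$. Its variable is $(g,\lambda)$ for a first coordinate and $(g,\lambda')$ for a second coordinate. The level determines the column that is tested, and each column is tested on at most $4\mu$ levels. The system has size $O(\mu\nu p^6)$.

*Satisfiable formulas.* Let $u\in\{0,1\}^\nu$ satisfy the formula. If level $g$ tests column $j$, select the value $\sum_{i\le j}u_i\lambda^i$ for the variable $(g,\lambda)$. In the network $(\lambda,\lambda')$, take $\varphi=(u(\lambda),u(\lambda'))$, choose a true literal in every clause, and follow the bits of $u$. This directed path is open.

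*Unsatisfiable formulas.* Suppose that a $k$-selection connects source and sink in every network, ignoring directions. We show that the formula is satisfiable.

Let $L_j(\lambda)$ be the union of the lists of the variables $(g,\lambda)$ over the levels $g$ that test column $j$. Then $|L_j(\lambda)|\le K$. For $0\le j\le\nu$ and $u\in\mathbb F^\nu$, put

$$\Lambda(j,u)=\{\lambda\in\mathbb F: u(\lambda)\in L_j(\lambda)\}.$$

Call $(j,u)$ *popular* if $|\Lambda(j,u)|\ge\eta p$.

For each $j$, at most $C$ pairs $(j,u)$ are popular. Otherwise take $C+1$ of them. For each one, there are at least $\eta p-C\nu\ge\eta p/2$ points $\lambda\in\Lambda(j,u)$ at which $u(\lambda)$ differs from the values of the other $C$ vectors. Hence

$$(C+1)\,\eta p/2\le\sum_\lambda|L_j(\lambda)|\le Kp,$$

which contradicts $C=2K/\eta$.

The *neighbors* of $(j,u)$ are the at most four pairs $(j+1,u+\tau\mathbf e_{j+1})$ and $(j-1,u-\tau\mathbf e_j)$ with $\tau\in\{0,1\}$, where the $\mathbf e_i$ are the unit vectors. Let $Z$ be the set of unpopular pairs that equal $(0,\mathbf 0)$ or are neighbors of a popular pair. Then $|Z|\le4(\nu+1)C+1\le9\nu C$. Call $(\lambda,\lambda')$ *bad* if

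1. both $\lambda$ and $\lambda'$ lie in $\Lambda(j,u)$ for some $(j,u)\in Z$, or
2. there are distinct popular pairs $(\nu,u)$ and $(\nu,u')$ such that $u$ and $u'$ agree at both $\lambda$ and $\lambda'$.

The first event concerns a fraction of at most $9\nu C\eta^2=1/2$ of $\mathbb F^2$. The second concerns a fraction of at most $(C\nu/p)^2\le\eta^2/4<1/2$. So we can fix a network $(\lambda,\lambda')$ that is not bad.

A simple open source-sink path in this network uses a single target $\varphi$. For every clause, it runs through one scanner from column $0$ to column $\nu$, and it traverses only complete transitions. Lift such a run to a sequence of pairs $(j,u)$, starting at $(0,\mathbf 0)$. A transition with bit $\tau$ between columns $j-1$ and $j$ adds $\tau\mathbf e_j$ to $u$ if it is traversed forwards, and subtracts $\tau\mathbf e_j$ otherwise.

Consecutive pairs are neighbors, and the state that corresponds to $(j,u)$ is $(u(\lambda),u(\lambda'))$. Both coordinates are tested by open arcs, so $\lambda,\lambda'\in\Lambda(j,u)$. The first unpopular pair of the sequence would lie in $Z$, which is excluded by the choice of the network. The run therefore ends at a popular pair $(\nu,u)$ with $(u(\lambda),u(\lambda'))=\varphi$. Since the second event is also excluded, this vector $u$ is the same for all clauses.

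In the scanner of a literal with parameters $i$ and $\tau_0$, the $i$-th coordinate of the lift is $0$ in the columns before $i$, and $\tau_0$ from column $i$ on. Thus $u_i=\tau_0$. Setting the $i$-th Boolean variable to true exactly if $u_i=1$ therefore satisfies every clause. □

**Theorem 2.** *There is a constant $\gamma>0$ such that, for every fixed $0<\varepsilon<1$, it is $\mathcal{NP}$-hard to distinguish the following two cases for a VPP instance with $n$ vehicles and an unrestricted number of types.*

1. *There is a crossing-free plan on two tracks of size $n/2$.*
2. *Every plan on at most $n^{\gamma\varepsilon}$ tracks of any size has at least $n^{1-\varepsilon}$ first crossings.*

*Proof.* Given a 3-SAT formula, put $k=\mu\nu$. By repeating clauses we may assume that $k$ exceeds any given constant. Take $\Psi$ from Proposition 5, and let $J$ be the narrow instance $J(\Psi,k)$. It has $n_0=k^{O(1)}$ vehicles, and $R=O(\log k)$.

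If the formula is satisfiable, Theorem 1 gives $\chi(J)\le2$. Otherwise it gives

$$\chi(J)>k/(20R)\ge\sqrt k\ge(2n_0)^c$$

for an absolute constant $c>0$. Apply Proposition 2 and put $\gamma=c/2$. □

**Corollary 1.** *Deciding whether a crossing-free plan exists is $\mathcal{NP}$-complete for every fixed number $m\ge2$ of tracks. For some $\delta>0$, it is $\mathcal{NP}$-hard to approximate $\chi$ within a factor $n^\delta$.*

Theorem 4 of [4] states that the intersection graph of the two-track model is perfect, so that clique inequalities suffice in this case. Corollary 1 shows that this structure does not lead to a polynomial algorithm unless $\mathcal P=\mathcal{NP}$.

### 5.2 The Integrality Gap

**Theorem 3.** *There are instances with arbitrarily large $r$ such that*

$$n=r^{O(1)},\qquad\chi^*\le2,\qquad\chi=\Omega(r/\log^4r).$$

*Moreover, there is a constant $\gamma>0$ such that, for every $0<\varepsilon<1$, there are arbitrarily large instances with $V_{LP}(\mathbf X)=0$ for $m=2$ and $\beta=n/2$, in which every plan on at most $n^{\gamma\varepsilon}$ tracks of any size has at least $n^{1-\varepsilon}$ first crossings.*

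*Proof.* Let $\Delta$ be a large power of two, $\ell=\log\Delta+1$, and $k=\Delta/2$. Take $\Delta\ell+1$ networks, each consisting of $\Delta$ internally disjoint source-sink paths of length $\ell$, indexed by $i\in\mathbb Z_\Delta$. In network $e$, the arc of level $g$ on path $i$ has label $(g,\,i+\xi_{e,g})$. The shifts $\xi_{e,g}\in\mathbb Z_\Delta$ are independent and uniform.

For a fixed $k$-selection, a network has an open path with probability at most $\Delta2^{-\ell}=1/2$, independently of the other networks. There are at most $2^{\Delta\ell}$ selections. By the union bound, some choice of the shifts gives a $k$-blocked system $\Psi$.

Let $J$ be the wide instance $J(\Psi,k)$. We have $N=\Delta^{O(1)}$, $R=O(\log\Delta)$, $h=O(\log^2\Delta)$, and $n=\Delta^{O(1)}$. A type occurs in a layer at most twice for each arc of its network on that level. Hence

$$\Delta\le r\le1+2\Delta\ell(6s+2h)=O(\Delta\log^3\Delta).$$

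Theorem 1 gives $\chi=\Omega(\Delta/\log\Delta)=\Omega(r/\log^4r)$.

We now construct a fractional two-track plan. For each link, choose a random arc set $I$ as follows. At a gate, pick a uniform value and take all arcs of that level with this value. At any other link, pick a uniform $i$ and take path $i$ in every network. By Proposition 4, $I$ passes the link. We can therefore assign, in order, the exit positions of $I$ on the arrival side of the link to the entry positions of $I$ on its departure side. At the first and the last link we use all of $U$ and all of $V$. Together, these assignments form a chain $q_1$. It covers $U$ and $V$ with probability one. In the layers, it covers each exit position of $\mathcal A$ and each entry position of $\mathcal D$ with probability $1/\Delta$, and it covers nothing else.

The chain $q_0$ joins each layer of $\mathcal A$ to the same layer of $\mathcal D$. With probability $1-1/\Delta$, it assigns all positions identically. With probability $1/\Delta$, it only assigns the first copy of each $P_i$ in $\mathcal A$ to the second copy in $\mathcal D$. In the layers, $q_0$ thus covers the exit positions of $\mathcal A$ and the entry positions of $\mathcal D$ with probability $1-1/\Delta$, and all other positions with probability one.

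Hence $(q_0,q_1)$ is a fractional two-track plan, which proves the first claim. For large $\Delta$, we have $\chi>(2n)^c$ with an absolute constant $c>0$. Proposition 2 yields the second claim. □

## 6 Column Generation

We finally show that the LP bound does give a guarantee. Our algorithm generates chains until their union contains a perfect matching of arrivals and departures. Its pricing problem is a longest common subsequence problem, and no LP has to be solved.

**Theorem 4.** *For every instance and every $\beta$, one can compute in polynomial time a crossing-free plan on at most*

$$\min\bigl\{2r\chi^*\ln n,\ 3\sqrt{n\chi^*\ln n}\bigr\}+1+n/\beta$$

*tracks of size $\beta$. This number is $O(\min\{r\log n,\sqrt{n\log n}\})\cdot\chi^*_\beta$.*

*Proof.* We first ignore $\beta$. Maintain a pool of chains, initially empty, and the bipartite graph formed by their assignments. For each type $i$, with $r_i$ vehicles, maintain a maximum matching in its part of this graph. Change this matching only if it ceases to be maximum.

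Let $\delta_i$ be the number of unmatched arrivals of type $i$. Let $A_i$ and $D_i$ be the sets of arrivals and departures that can be reached from them by alternating paths. All departures in $D_i$ are matched, so $|A_i|=|D_i|+\delta_i$ and $|D_i|\le r_i-\delta_i$. Define

$$\Phi_i=\delta_ir_i-|D_i|,\qquad\Phi=\sum_i\Phi_i.$$

If $\delta_i=0$, then $\Phi_i=0$. Otherwise $1\le\Phi_i\le\delta_ir$. Initially, $\Phi\le n^2$.

Call an assignment $(a,d)$ of type $i$ *useful* if $a\in A_i$ and $d\notin D_i$. In each iteration, add a chain with the largest number of useful assignments. It is found as a longest common subsequence of $\mathcal A$ restricted to $\bigcup_iA_i$ and of $\mathcal D$ with $\bigcup_iD_i$ deleted.

Suppose that this chain has $j$ useful assignments of type $i$. Their departures are distinct, so $j\le r_i-|D_i|$. If $\delta_i$ stays the same, then $D_i$ gains these $j$ departures and loses none. If $\delta_i$ decreases, the new value of $\Phi_i$ is at most

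$$(\delta_i-1)r_i=\Phi_i-(r_i-|D_i|)\le\Phi_i-j.$$

In both cases $\Phi_i$ drops by at least $j$.

In an optimal solution of the LP for $\chi^*$, the assignments with an arrival in $A_i$ have total weight $|A_i|$, and those with a departure in $D_i$ have total weight $|D_i|$. The useful assignments therefore have total weight at least $\sum_i\delta_i\ge\Phi/r$. Some chain contains at least $\Phi/(r\chi^*)$ of them.

Each iteration thus multiplies $\Phi$ by at most $1-1/(r\chi^*)$. After at most $2r\chi^*\ln n+1$ iterations, $\Phi<1$ and the matching is perfect. Give each matching edge to one chain of the pool that contains it. The result is a crossing-free plan.

For the second bound, take a threshold $\rho$ and give every type with more than $\rho$ vehicles a track of its own. This uses at most $n/(\rho+1)$ tracks. Run the algorithm on the remaining types, for which $\chi^*$ is no larger. For $\rho=\lfloor\sqrt{n/(\chi^*\ln n)}\rfloor$, the total is at most $3\sqrt{n\chi^*\ln n}+1$. We try all $\rho\in\{0,\dots,n\}$ and keep the best plan.

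Cutting the chains into pieces of size at most $\beta$ adds at most $n/\beta$ tracks. The last claim follows from (1) and $\chi^*\ge1$. □

The following bound shows that the exponent in the number of tracks in Theorem 3 must shrink at least linearly with $\varepsilon$.

**Proposition 6.** *For every $m\ge1$, there is a plan on $m$ tracks of unlimited size with at most $n\sqrt{\chi^*/m}$ first crossings.*

*Proof.* Let $x$ be optimal for $\chi^*$. Draw $m$ chains independently with probabilities $x_q/\chi^*$, and give each occurrence of an assignment the weight $\chi^*/m$. The expected total weight is $n$.

The load of an arrival or a departure has mean one and variance at most $\chi^*/m$. Its expected excess over one is half its mean absolute deviation, and hence at most $\frac12\sqrt{\chi^*/m}$. Removing all excesses leaves a fractional matching of expected weight at least $n-n\sqrt{\chi^*/m}$. By the integrality of bipartite matching, some outcome contains a matching of at least this size, and this matching splits into $m$ chains.

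Pair the remaining arrivals and departures by type, and insert them into arbitrary tracks. Each insertion increases the number of first crossings by at most one. □

## 7 Conclusions

We showed that the freedom to choose among vehicles of the same type changes the nature of depot planning. If all types are distinct, the number of unlimited tracks is easy to compute. With repeated types, it is $\mathcal{NP}$-hard to tell two tracks from polynomially many. The set partitioning bound can fail by a polynomial factor as well, and its worst-case gap is $r$ up to polylogarithmic factors in $n$.

The exponents in our lower bounds are small, and we have not optimized them. The best possible exponent, which is at most $1/2$ by Theorem 4, remains open. Our hard instances have long tracks and many types, so they do not conflict with the good computational results reported in [4].
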